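# What UCB Learns from Age Reductions: A Universal Split of Requests in Decentralized Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clients that choose among $K$ access nodes (ANs) by running the UCB rule on the reduction in age of information. The same AN has the largest expected reward in every slot, yet the rewards average to one whichever ANs are used. We show that the resulting split of requests is universal. Let the refresh probabilities be $r_1>r_2\ge\dots\ge r_K$, with $(1-r_K)^2<1-r_1$. Almost surely, the best AN receives a limiting fraction $\frac12+\frac1{2\sqrt K}$ of the requests, and the others share the rest equally. These fractions depend neither on the refresh probabilities nor on the exploration constant, and they give the exact limiting age and the slope of the linear regret. For two ANs we locate the phase transition. The share of the worse AN tends to $\sin^2(\pi/8)$ if $\ln(1-r_1)/\ln(1-r_2)<5-2\sqrt2$, and it has no limit if the ratio is larger.

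## I. Introduction

Time-sensitive clients in an edge network obtain content through access nodes (ANs), which differ in how often they fetch a fresh packet [1], [2]. A client that does not know the refresh probabilities must learn where to send its requests. Zhuang, Yang and Chen [1] treat this as a bandit problem whose reward is the drop in age of information (AoI) caused by a request. Their algorithm, ABAR, runs the UCB rule [3] on this reward and adds monitoring rounds and resets.

This reward has two properties that point in opposite directions. Its conditional mean is the current age times the refresh probability, so one AN is best in every slot, by a gap bounded away from zero. But the rewards telescope, as computed in [1] and as in potential-based reward shaping [4], so they average to one under every choice of ANs. The first property suggests that UCB settles on the best AN, and the second suggests an even split. We ask what UCB actually does, and find that it does neither.

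The question presents three challenges. (i) *No separation of means*: every frequently used AN has empirical mean close to one. (ii) *Dependence between age and action*: UCB changes AN after long streaks without a fresh packet, when the next reward is unusually large. (iii) *Several time scales*: a streak of order $\ln t$ slots can decide the requests for order $t$ slots.

Earlier results do not cover this situation. With i.i.d. rewards, UCB divides its samples evenly among the optimal arms [5], [6], and Kalvit and Zeevi [5] obtain intermediate splits when the gap is tuned to the horizon. AoI bandit algorithms such as those of [7], [8] estimate success probabilities directly. Boone [9] shows that UCB tends to repeat a suboptimal arm after lucky rewards, an effect that the age reward greatly amplifies. Shah, Blanchet and Johari [10] prove that UCB can fail when rewards reinforce an arm's popularity, whereas here the ranking of the arms never changes. The guarantees of [1] require bounded rewards and few abrupt changes in their means, and the age reward has neither property.

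### A. Contributions

1. **A universal split.** For any $K$ and $(1-r_K)^2<1-r_1$, we find the almost sure limits of the request shares, the average AoI and the regret per slot (Theorem 1).
2. **A sharp transition.** For $K=2$, we determine when the shares converge, except at one critical ratio. For all refresh probabilities, the regret almost surely fails to be sublinear (Theorem 2).
3. **The effect of resets.** Theorems 1 and 2 concern the UCB rule alone. The complete ABAR algorithm has regret at least $T^{1-o(1)}$, even with fixed refresh probabilities (Theorem 3).

### B. Notation

We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$, and omit time arguments when they are clear. Implicit constants may depend on fixed parameters, but not on time.

Section II gives the model and Section III the main definitions. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. Full proofs are in the appendices.

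## II. Problem Formulation

### A. Network Model

We use the model of [1]. Different servers do not interact, so we consider one. In each slot $t=0,1,\dots$, each of $J$ clients sends a request to one of $K\ge2$ ANs. A requested AN $k$ fetches a fresh packet with probability $r_k$, independently of the past, and otherwise serves its cache. This one decision applies to all its requesters. We assume
$$1>r_1>r_2\ge\dots\ge r_K>0,\qquad \lambda_k:=-\ln(1-r_k).$$

All ages start at one, and all clients run the same deterministic rule. By induction, they make the same requests and always hold the newest packet in the network. Caches therefore never help, and for every $J$ it suffices to follow one client.

### B. Age of Information and Rewards

Let $I(t)$ be the AN selected in slot $t$, and let $\xi_t$ be i.i.d. uniform on $[0,1]$. Slot $t$ is a *hit* if $\xi_t\le r_{I(t)}$ and a *miss* otherwise. The age $h$ and the reward $x$ satisfy $h(0)=1$ and
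$$\big(h(t+1),\,x(t)\big)=\begin{cases}(1,\ h(t))&\text{after a hit,}\\ (h(t)+1,\ 0)&\text{after a miss.}\end{cases}$$

### C. Objectives and Policies

Let $N_k(t)$ and $S_k(t)$ be the number of selections and the total reward of AN $k$ before slot $t$. Its *share* is $\varphi_k(t)=N_k(t)/t$. UCB selects each AN once, and then
$$I(t)\in\arg\max_k\Big\{\frac{S_k}{N_k}+\frac{L_t}{\sqrt{N_k}}\Big\},\qquad L_t=\sqrt{c\ln t},\tag{1}$$
with a fixed rule for ties. The constant $c>0$ is arbitrary, and [1] uses $c=2$. The conditional mean reward of AN $k$ is $r_kh(t)$, so the regret of a client is
$$\mathrm{Reg}(T)=\sum_{t<T}h(t)\,(r_1-r_{I(t)}).$$

## III. Preliminaries: Notations and Definitions

**Definition 1.** The *streak* is $a=h-1$. The *deficit* of AN $k$, its *index*, and its *excess* over a level $\theta$ are
$$Y_k=N_k-S_k,\qquad w_k=\frac{L}{\sqrt{N_k}}-\frac{Y_k}{N_k},\qquad e_k(\theta)=N_k(w_k-\theta).$$

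Rule (1) selects an AN with the largest $w_k$.

**Observation 1 (Conservation).** A slot given to AN $j$ leaves $a-Y_j$ and all other deficits unchanged. Hence
$$\sum_kY_k=a,\qquad \sum_kN_kw_k=L\sum_k\sqrt{N_k}-a.\tag{2}$$
With $L$ and $\theta$ held fixed, that slot changes $a+e_j(\theta)$ by
$$L\big(\sqrt{N_j+1}-\sqrt{N_j}\big)-\theta,\tag{3}$$
whether it is a hit or a miss. Also, $0\le L_{t+1}-L_t\le c/(2tL_t)$.

Thus, while one AN is used alone, its index roughly follows $n\mapsto L/\sqrt n-Y/n$ with $Y$ fixed. This function *increases* when $Y>\frac12L\sqrt n$, which motivates the next definition. Throughout, $C=200K^3$.

**Definition 2 (Half-bonus property).** AN $k$ has the *half-bonus property* on a sample path if, for all $\varepsilon,\delta>0$ and all large $s$ with $\min_j\varphi_j(s)\ge\varepsilon$,
$$Y_k(t)\le\max\Big\{Y_k(s),\ \tfrac12L_t\sqrt{N_k(t)}\Big\}+\delta L_s\sqrt s\qquad(s\le t\le Cs).\tag{4}$$

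## IV. Asymptotic Behavior

**Theorem 1 (Universal split).** Suppose $(1-r_K)^2<1-r_1$, that is, $\lambda_1<2\lambda_K$. Under (1), almost surely $\varphi_k(t)\to\varphi_k^*$ for all $k$, where
$$\varphi_1^*=\frac12+\frac1{2\sqrt K},\qquad \varphi_k^*=\frac1{2(K+\sqrt K)}\quad(k\ge2).$$
Moreover, almost surely and in expectation,
$$\frac1T\sum_{t<T}h(t)\to\sum_k\frac{\varphi_k^*}{r_k},\qquad \frac{\mathrm{Reg}(T)}T\to\frac1{2(K+\sqrt K)}\sum_{k\ge2}\Big(\frac{r_1}{r_k}-1\Big).$$

*Roadmap* (the proof is in Appendices A–F). Put $u=\min_kw_k/L$ and $z_k=2u\sqrt{N_k}$.

1. Conservation gives $\sum_k(z_k-1)^2\le K$.
2. An AN whose deficit keeps growing beyond $\frac12L\sqrt{N_k}$ is eventually selected during a long streak, and it then keeps the client for a long time. This gives $\liminf z_k\ge1$ (Lemmas 3–5).
3. To first order, the lowest index falls only through the use of AN 1 (Lemma 6). This drives $z_1$ up to $1+\sqrt K$, which forces $z_k\to1$ for $k\ge2$.

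Some condition on the refresh probabilities is necessary. For two ANs we find the exact one.

**Theorem 2 (Sharp transition).** Let $K=2$ and $\varphi^*=\sin^2(\pi/8)=(2-\sqrt2)/4$. Under (1), the following hold almost surely.

- (a) $\limsup_t\varphi_k(t)\ge\varphi^*$ for both ANs. In particular, $\limsup_T\mathrm{Reg}(T)/T>0$.
- (b) If $\lambda_1/\lambda_2<5-2\sqrt2$, then $\varphi_2(t)\to\varphi^*$.
- (c) If $\lambda_1/\lambda_2>5-2\sqrt2$, then $\liminf_t\varphi_2(t)=0$. Neither the shares nor the average AoI converge.

*Roadmap* (the proof is in Appendix G). Part (a) follows by counting the visits to a rarely used AN. In (b) and (c), AN 2 can regain the client for long only after AN 1 misses many times in a row on its own selections. At share $\varphi^*$, such sequences are frequent when $(1-\varphi^*)(\lambda_1/\lambda_2-1)<1$, and they eventually stop when the inequality is reversed.

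ABAR resets when the rewards of some AN since the last reset split into two consecutive parts whose means differ by at least a Hoeffding threshold [1, Definition 1]. That threshold never exceeds $b=\sqrt{6\ln T}$. After a reset, UCB starts again by selecting each AN once.

**Theorem 3 (Regret with resets).** For every network of Section II, ABAR satisfies $\mathbb E[\mathrm{Reg}(T)]\ge T\exp(-O(\sqrt{\ln T}))$.

*Proof.* Divide time into blocks of $m=\lceil2b\rceil+K+1$ slots. Given the history before a block, follow the continuation in which every slot is a miss.

Suppose it contains no reset. Then two of its last $K+1$ slots select the same AN. The first gives reward $0$ without a reset, so from then on that AN's mean is below $b$. A hit in the second would give a reward above $2b$ and trigger a reset.

In either case, the block contains a reset with probability at least $r_K(1-r_1)^m$. Every reset, except possibly the last, is followed by a selection of AN $K$ before the next reset. This costs at least $r_1-r_K$. ∎

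*Remark 1.* Theorem 3 does not contradict the conditional theorems of [1]. It shows that bounds of order $T^{1-\epsilon}$ cannot hold for the network itself.

*Remark 2.* The loss in Theorems 1 and 2 comes from weighting hits by the age. If (1) is fed $\mathbb 1\{x(t)>0\}$ instead, it faces an ordinary Bernoulli bandit, and the guarantees of [3], [7] apply.

## V. Numerical Examples

The values below are computed from the theorems. We report no simulations.

| $K$ | 2 | 3 | 4 | 9 |
|---|---|---|---|---|
| Share of the best AN | 0.854 | 0.789 | 0.750 | 0.667 |
| Share of each other AN | 0.146 | 0.106 | 0.083 | 0.042 |

Scenario 2 of [1] has $r=(0.5,0.4,0.3)$, and Theorem 1 applies because $0.7^2<0.5$. The average AoI of UCB tends to $2.194$, against $2$ for the best AN. The regret grows by $0.097$ per client and slot.

Scenario 1 has $r=(0.7,0.4,0.1)$ and lies outside Theorem 1. Its two best ANs alone have $\lambda_1/\lambda_2=2.357$, above the threshold $5-2\sqrt2=2.172$.

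The experiments of [1] show roughly linear regret in Scenario 2 and small regret in Scenario 1. This agrees qualitatively with our results, although those experiments include resets and have a finite horizon.

## VI. Conclusion

When the refresh probabilities are comparable, UCB with the age reward favors the best AN by a margin that depends only on the number of ANs. For two very different ANs, its shares oscillate forever. Two questions remain open: (i) the exact threshold for $K\ge3$; (ii) the critical ratio for $K=2$.

## Appendix A. Proofs of Lemmas 1 and 2

We repeatedly use a standard *trials bound*. Suppose trials start one after another at stopping times, and each succeeds with conditional probability at least $p$. By Chernoff's inequality, the probability that $n$ trials take place and at most $np/2$ of them succeed is at most $e^{-np/8}$. A trial cut short by the end of an experiment counts as a success, and there is at most one such trial.

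For a nonempty proper subset $\mathcal A\subset[K]$, a *run* of $\mathcal A$ is a maximal sequence of consecutive slots given to $\mathcal A$. Put
$$W=\max_{j\notin\mathcal A}w_j,\qquad E=a+\sum_{j\in\mathcal A}e_j(W)^+.$$
An AN outside $\mathcal A$ can be selected only when $E=a$.

**Lemma 1 (Long runs).** A slot $t$ given to $j\in\mathcal A$ changes $E$ by at least
$$\frac{L_t}{2\sqrt{N_j+1}}-W-(L_{t+1}-L_t)\frac{1+\sum_{i\in\mathcal A}N_i}{\min_{i\notin\mathcal A}\sqrt{N_i}}.\tag{5}$$
Let $\tau\le\tau'$ be stopping times with $I(\tau)\in\mathcal A$. Suppose each slot of this run between $\tau$ and $\tau'$ raises $E$ by at least $g>0$. Then the run lasts until $\tau'$ with conditional probability at least
$$r_K\Big(1-\frac{e^{-\lambda E(\tau)}}{\lambda g}\Big),\qquad \lambda=\min_{j\in\mathcal A}\lambda_j.$$

*Proof.* The selected AN has $e_j(W)\ge0$, so (3) gives the first two terms of (5). Updating $L$ lowers no index, and it raises $W$ by at most $(L_{t+1}-L_t)/\min_{i\notin\mathcal A}\sqrt{N_i}$. This gives the third term.

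Slot $\tau$ is a hit with probability at least $r_K$. If the run then ends at time $\tau+i\le\tau'$, the last $\lceil E(\tau)+gi\rceil$ slots all had $\xi>1-e^{-\lambda}$. This has probability at most $e^{-\lambda(E(\tau)+gi)}$. Sum over $i\ge1$. ∎

Let $\omega(t)$ be the first slot in which the selected AN has already been selected at least $t$ times. Then $t\le\omega(t)\le Kt$.

**Lemma 2 (A priori bounds).** Fix $R_0\ge1$. Almost surely, for all large $t$ and all $k$:

- (a) $a(t)\le2\ln t/\lambda_K$;
- (b) $N_kL_t/(2\sqrt t)-1\le N_kw_k(t)\le L_t\sqrt{Kt}+K$;
- (c) $w_k(\omega(t))\le2KL_t/\sqrt t$;
- (d) $N_k(t)\ge R_0L_t^2$.

**Convention.** Once one of these bounds is proved, we stop each later experiment at its first violation and count that outcome as favorable. Violations eventually cease, so almost sure conclusions are unaffected. The constant $R_0$ is chosen last, and $o(1)$ means small when $R_0$ and the time are large.

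*Proof.* Part (a) follows from $\Pr(a(t)\ge x)\le e^{-\lambda_Kx}$ and Borel–Cantelli.

The largest index at time $\omega(t)$ is at most $K+o(1)$, because the total reward is at most $Kt$. The index of an abandoned AN would tend to infinity. Hence every AN is selected infinitely often.

Let $s<t$ be the last selection of $k$. By (2) and (a),
$$w_k(s)\ge\frac{L_s\sqrt s-a(s)}s\ge\frac{3L_t}{4\sqrt t}.$$
The quantity $N_kw_k=L\sqrt{N_k}-Y_k$ falls by at most one in slot $s$ and then increases. This proves the lower bound in (b), and (2) then gives the upper bound. Applying the upper bound to the AN selected at $\omega(t)$ gives (c).

For (d), fix $k$, a constant $M$ and a large $s$. We argue while $N_k<ML_s^2$. At time $\omega(s)$ we have $L/\sqrt{N_k}-1\le w_k\le1$, so $N_k\ge L_s^2/4$.

Suppose $k$ is not selected between $\omega(s)$ and $\omega(As)$. Then $N_kw_k$ grows by at least $(L_{As}-L_{Ks})L_s/2$, which exceeds $2$ for a large constant $A$. This contradicts (b) and (c). So $k$ is selected in that interval, and at its first selection $w_k=o(1)$.

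Take $\mathcal A=\{k\}$. For the next $ML_s^2$ slots of the run, $W\le o(1)$ and the last term of (5) is $o(1)$. So $E$ rises by at least $g=1/(3\sqrt M)$ per slot. A constant number of hits raises $E$ until the bound in Lemma 1 exceeds $r_K/2$.

Thus $N_k(2KAs)\ge ML_s^2$ with conditional probability bounded away from zero. Repeating this $\Theta(\ln s)$ times shows that $N_k(s^2)<ML_s^2$ has probability $s^{-\Omega(1)}$. Apply Borel–Cantelli along $s=2^i$, with $M=3R_0$. ∎

*Remark 3.* At fixed $L$, a miss changes the selected index $w_j$ by
$$\frac{L(\sqrt{N_j+1}-\sqrt{N_j})-1-w_j}{N_j+1}.$$
Suppose all counts are $\Omega(s)$ in a window $[s,Cs]$. Then all indices are $\Theta(L/\sqrt s)$, and a miss lowers the selected index by $\Theta(1/s)$. No slot lowers an index by more than $O(1/s)$, and an unselected index rises by $o(s^{-3/2})$ per slot.

## Appendix B. Proof of Lemma 3

Fix $0<\beta<\beta'<1/\lambda_1$ and put $\kappa=(1-\lambda_1\beta')/2$. Fix an AN $k$ and a stopping time $\sigma\in[s,Cs]$, and set
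$$n=N_k(\sigma),\qquad R=n/L_s^2,\qquad H=\beta\ln R,\qquad m=R^{1/2-\kappa}.$$
The experiment starts at $\sigma$. It stops, at the latest, at time $Cs$ or when $N_k$ reaches a fixed multiple of $n$. For integers $y$ with $|y|=O(L_s\sqrt n)$, define
$$\theta_y=\frac L{\sqrt{N_k}}-\frac y{N_k},\qquad D_y=a+\sum_je_j(\theta_y)^+.$$
Here $\theta_y=O(R^{-1/2})$ is the index that $k$ would have with deficit $y$. A time is an *opportunity for $y$* if $Y_k\le y$, $D_y\in[H+1,H+2]$, and either $Y_k=y$ or $s/n\le H^2$.

**Lemma 3 (Selection during a long streak).**

- (a) While $Y_k\le y$, a slot lowers $D_y$ by $O(R^{-1/2}s/n)$ if it is given to $k$, and by $O(R^{-1/2})$ otherwise. If $k$ is selected with $Y_k=y$, then $D_y=a$.
- (b) From an opportunity for $y$, with probability at least $R^{-\lambda_1\beta'}$, AN $k$ is selected with $Y_k=y$ and $a\ge H$ within $\beta'\ln R$ slots.
- (c) Suppose $s/n\le H^2$, $Y_k(\sigma)\le y_0$ and $|y_0|=O(L_s\sqrt n)$. With probability $1-o(1)$, $Y_k$ does not reach $y_0+m$ before $k$ is selected with $Y_k\ge y_0$ and $a\ge H$.

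*Proof.* (a) The selected AN $j$ has $w_j\ge w_k\ge\theta_y$. If $j\ne k$, then by (3) the decrease is at most
$$|\theta_y|+(t+1)(L_{t+1}-L_t)/\sqrt n=O(R^{-1/2}).$$
If $j=k$, then $a+e_k(\theta_y)=a+y-Y_k$ is unchanged and $\theta_y$ moves by $O(L/n^{3/2})$. So the other terms move by $O(R^{-1/2}s/n)$. Finally, if $k$ is selected with $Y_k=y$, no index exceeds $\theta_y$.

(b) Follow the all-miss continuation until $k$ is selected with $Y_k=y$. Each earlier slot selects an AN with nonnegative excess over $\theta_y$. By Lemma 2(d), it lowers that excess by $1-o(1)$. It changes the other excesses by $O(H^2R^{-1/2})$.

The continuation therefore has at most $(1+o(1))(H+2)+K<\beta'\ln R$ slots, so its probability is at least $R^{-\lambda_1\beta'}$. At its end, $a=D_y\ge H+1-o(1)$ by (a).

(c) Suppose $Y_k$ reaches $y_0+m$ first. The deficit moves upward in unit steps. So for each integer $y\in[y_0+H+2,\ y_0+m)$ there is a first selection of $k$ with $Y_k=y$, and $Y_k\le y$ until then.

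We have $D_y(\sigma)\ge y-y_0\ge H+2$, while $D_y=a<H$ at that selection. By (a), there are $\Omega(\sqrt R/H^2)$ opportunities for $y$ in between. Since $D_{y+1}\ge D_y+1$ for $y\ge Y_k$, one time serves at most two values of $y$.

Hence there are $\Omega(R^{1-\kappa}/H^3)$ disjoint trials of type (b). Each has success probability at least $R^{-1+2\kappa}$, and the trials bound finishes the proof. ∎

## Appendix C. Proof of Lemma 4

**Lemma 4 (Return to linear shares).** If $\lambda_1<2\lambda_K$, then almost surely $\limsup_t\min_k\varphi_k(t)>0$.

*Proof.*

### A. Reduction to a growth estimate

Choose $1/(2\lambda_K)<\beta<\beta'<1/\lambda_1$ and put
$$\Lambda=C^{4K/r_K},\qquad \varepsilon_0=1/K,\qquad \varepsilon_{i+1}=\frac{\varepsilon_i^2}{64KC\Lambda}.$$
Suppose $\min_k\varphi_k(s)<\varepsilon_K$. For some $i<K$, no share lies in $[\varepsilon_{i+1},\varepsilon_i)$. Let $\mathcal A$ be the set of ANs with share below $\varepsilon_{i+1}$.

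Say that *growth* occurs when some $j\in\mathcal A$ reaches $N_j\ge\Lambda N_j(s)$. We claim that growth occurs by time $Cs$ with conditional probability at least $r_K/2$.

The claim proves the lemma. From $s$ to $Cs$, the sum $\sum_k\ln\varphi_k$ changes by at least $-K\ln C$, and by at least $\ln\Lambda-K\ln C$ if growth occurs. If the smallest share stayed below $\varepsilon_K$, the trials bound would send this nonpositive sum to $+\infty$.

### B. Starting a long run

Let $k$ have the largest count in $\mathcal A$ at time $s$, and use the notation of Appendix B with $\sigma=s$. Stop at growth. By Lemma 2(b), throughout the window,
$$0<W\le\frac{2L_s\sqrt{KC}}{\varepsilon_i\sqrt s}\le\frac{L_s}{4\sqrt{\Lambda n}}.$$
The last term of (5) is $o(R^{-1/2})$. So each slot given to $\mathcal A$ raises $E$ by at least $g=1/(5\sqrt{\Lambda R})$.

Call a time a *launch* if an AN in $\mathcal A$ is selected and $E\ge H$. By Lemma 1, a launch leads to growth within $K\Lambda n\le s$ slots with probability at least $r_K(1-O(R^{1/2-\lambda_K\beta}))$. It remains to show that, with probability $1-o(1)$, growth or a launch occurs by time $\sigma'=\omega(64K^2s)$.

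Suppose neither occurs. By Lemma 2(b),
$$Y_k(s)\le y_0:=L_s\sqrt n-\frac{nL_s}{2\sqrt s}+1.$$
By Lemma 2(c), $w_k(\sigma')\le L_s/(2\sqrt s)$. The function $N\mapsto L_{\sigma'}\sqrt N-NL_s/(2\sqrt s)$ increases on $[0,s]$, so
$$Y_k(\sigma')\ge y_0-1+(L_{\sigma'}-L_s)\sqrt n=y_0+\Omega(\sqrt R).\tag{6}$$
A selection of $k$ with $a\ge H$ is a launch. If $s/n\le H^2$, Lemma 3(c) therefore completes the proof.

### C. The case $s/n>H^2$

Without a launch, each run of $\mathcal A$ has at most $H/g+1=O(H\sqrt R)$ slots in $[s,\sigma')$. During a run, $L\sqrt{N_k}$ rises by $O(H)$ and $N_kW$ does not fall. Also $e_k(W)\in[0,H)$ whenever $k$ is selected. So a run raises $Y_k$ by $O(H)$. By (6), $\Omega(\sqrt R/H)$ runs that begin after $s$ contain a selection of $k$.

Consider the first selection of $k$ in such a run. In the slot before the run, $w_k\le W$. Since then, $W$ has fallen by $O(1/s)$ and $w_k$ has risen by $O(H/s)$. Thus $w_k-W=o(1/n)$.

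With probability $1-r_k$ this selection is a miss, after which $W-w_k\ge1/(2\Lambda n)$. For $y$ equal to the new deficit,
$$D_y\ge\frac{\varepsilon_is}{2\Lambda n}\ge H+2.$$
Here $|y|=O(L_s\sqrt n)$, since $-1/N_k\le w_k\le W$. At the next selection of $k$ we have $D_y=a<H$. No slot in between is given to $k$, so Lemma 3(a) yields $\Omega(\sqrt R)$ opportunities.

By the trials bound, outside an event of probability $o(1)$, a constant fraction of these first selections are misses. There are then $\Omega(R/H)$ opportunities in total. By Lemma 3(b) and the trials bound, the probability that none leads to a launch is $o(1)$. ∎

## Appendix D. Proof of Lemma 5

**Lemma 5.** If $\lambda_1<2\lambda_k$, then almost surely AN $k$ has the half-bonus property. In particular, AN 1 always has it.

*Proof.* Choose $1/(2\lambda_k)<\beta<\beta'<1/\lambda_1$. Fix $\varepsilon>0$, $\delta\in(0,\frac12]$ and a window $[s,Cs]$ with $\min_j\varphi_j(s)\ge\varepsilon$.

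Whenever no attempt is in progress and $Y_k\ge(\frac12+\delta)L\sqrt{N_k}$, start an *attempt*. Let $\sigma$ be its starting time, put $y_0=Y_k(\sigma)$, and define $n,R,H,m$ as in Appendix B. The attempt succeeds when $N_k$ reaches $(1+\delta)n$ or the window ends. It fails if $Y_k$ reaches $y_0+2m$ first.

By Lemma 3(c), with probability $1-o(1)$, either the attempt succeeds or it contains a selection of $k$ with
$$y_0\le Y_k<y_0+m,\qquad E\ge H,\tag{7}$$
where $E$ refers to $\mathcal A=\{k\}$. At any selection of $k$ with $Y_k\ge y_0$, writing $x=\sqrt{N_k/n}$,
$$W\le w_k\le R^{-1/2}\Big(\frac1x-\frac{1/2+\delta}{x^2}+o(1)\Big)\le R^{-1/2}\Big(\frac1{2\sqrt{1+\delta}}-\frac\delta2+o(1)\Big).\tag{8}$$
The last step uses that $1/x-(\frac12+\delta)/x^2$ increases on $[1,\sqrt{1+\delta}]$.

During the run, $W$ rises by $o(R^{-1/2})$, and the last term of (5) is $o(R^{-1/2})$. So Lemma 1 applies from (7) with $g=\delta/(3\sqrt R)$. During the run $Y_k-a$ is constant, so $Y_k\le y_0+m+O(\ln s)<y_0+2m$. Each attempt therefore succeeds with probability at least $r_K/2$.

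Only $O(1)$ attempts can succeed. By the trials bound, there are at most $\ln^2s$ attempts, except with probability $e^{-\Omega(\ln^2s)}$, which is summable in $s$. Each attempt raises $Y_k$ by at most $2m+1=O(s^{1/2-\kappa})$. Hence
$$Y_k(t)\le\max\big\{Y_k(s),\ (\tfrac12+\delta)L_t\sqrt{N_k(t)}\big\}+o(\sqrt s).$$
Since $\delta$ is arbitrary, (4) follows. ∎

## Appendix E. Proof of Lemma 6

**Lemma 6 (Descent of the lowest index).** Fix $\varepsilon,\delta\in(0,1)$. Put $s'=\lfloor(1+\delta)s\rfloor$ and $\ell(t)=\min_{s\le t'\le t}\min_kw_k(t')$. Almost surely, for all large $s$ such that all shares are at least $\varepsilon$ on $[s,s']$,
$$s\big(\ell(s)-\ell(s')\big)\le\Big(\ell(s)-\frac{L_s}{2\sqrt{N_1(s')}}\Big)^+\big(N_1(s')-N_1(s)\big)+O(\sqrt s).$$

*Proof.* Let $\lambda'=(1-\varepsilon)\lambda_1+\varepsilon\lambda_2<\lambda_1$. Choose $1/(2\lambda_1)<\alpha'<\alpha<1/(2\lambda')$, and in this proof put $H=\alpha\ln s$. Define
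$$f(t)=(t+1)\big(\ell(t)-\ell(t+1)\big),\qquad G=a+\sum_ke_k(\ell)=L\sum_k\sqrt{N_k}-t\ell.$$
Then
$$G(t+1)\ge G(t)+f(t)-d(t),\qquad d(t):=\Big(\ell(t)-\frac{L_t}{2\sqrt{N_{I(t)}+1}}\Big)^+=O(L/\sqrt s).\tag{9}$$

By Remark 3, $f(t)=O(1)$ and $\sum_tf(t)=O(L\sqrt s)$. Moreover, $f(t)>0$ only if all indices are within $C_1/s$ of $\ell(t)$, for a constant $C_1$. Call a time with this last property a *tie*. At a tie, $G=a+O(1)$. Choose $C_2$ so that $G+f\le H$ at every tie with $a<H-C_2$, and call the other ties *high*.

### A. There are $O(\sqrt s)$ high ties

At a high tie, start a trial that asks for the following pattern:

1. misses until AN 1 is selected, which takes $O(1)$ slots;
2. a hit in that slot;
3. no $\alpha'\ln s$ consecutive values $\xi>r_1$ in the next $\lceil\sqrt s\rceil$ slots.

Abandon the trial as soon as the pattern is violated. Since $\lambda_1\alpha'>\frac12$, its success probability is bounded away from zero.

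Take $\mathcal A=\{1\}$. At the hit, $E\ge H-C_2$, and by (5) each further slot lowers $E$ by $O(L/\sqrt s)$. While the third condition holds, we therefore have
$$E-a\ge(\alpha-\alpha')\ln s-O(L)\to\infty.$$
So AN 1 stays selected and there is no tie. Each trial thus contains $O(1)$ ties. Only $O(\sqrt s)$ successful trials fit in the window, so there are $O(\sqrt s)$ trials, except with probability $e^{-\Omega(\sqrt s)}$.

### B. Few slots with small $G$ go to other ANs

Suppose $I(t)=k\ne1$ and $G(t)\le H+1$, and write $e_j=e_j(\ell(t))$. Follow the all-miss continuation until $\ell$ has fallen by $1/s$. AN $j$ is selected at most $e_j+O(1)$ times. Since $w_1\le w_k$,
$$e_1\le\frac{N_1}{N_1+N_k}(e_1+e_k)\le(1-\varepsilon)(H+1).$$
Hence $\sum_j\lambda_je_j\le\lambda'(H+1)$. The continuation has $O(H)$ slots and probability $\Omega(s^{-\lambda'\alpha})$, and it adds at least one to $\sum_tf(t)$.

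By the trials bound, there are $O(HL\,s^{1/2+\lambda'\alpha})$ such times $t$, except with probability $e^{-\Omega(\sqrt s)}$. Since $\lambda'\alpha<\frac12$, they contribute $O(\sqrt s)$ to $\sum_td(t)$.

### C. Summation

Consider $\min\{G,H\}\in[0,H]$. By (9), it is unchanged in a slot with $G>H+1$, and it changes by at least $-d(t)$ in any other slot. At a tie that is not high, it changes by at least $f(t)-d(t)$. Therefore
$$\sum_tf(t)\le H+O(\sqrt s)+\sum_{t:\,I(t)=1}d(t).$$
The left side is at least $s(\ell(s)-\ell(s'))$. When $I(t)=1$, we have $d(t)\le(\ell(s)-L_s/(2\sqrt{N_1(s')}))^+$. Borel–Cantelli completes the proof. ∎

## Appendix F. Proof of Theorem 1

The convergence of the shares follows from Lemmas 4 and 5 and the next lemma, which does not assume $\lambda_1<2\lambda_K$.

**Lemma 7.** Almost surely, if $\limsup_t\min_k\varphi_k(t)>0$ and every AN has the half-bonus property, then $\varphi_k(t)\to\varphi_k^*$ for all $k$.

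*Proof.*

### A. All shares stay positive

Take $\varepsilon\in(0,5/C]$ and a large $s$ with $\min_k\varphi_k(s)\ge\varepsilon$. For $t\in[s,Cs]$, write $n=N_k(s)$ and $N=N_k(t)$. By Lemma 2(b),
$$L_t\sqrt N-Y_k(s)\ge L_s\Big(\frac{N-n}{2\sqrt N}+\frac n{2\sqrt s}\Big)-1.$$
Together with (4) for $\delta=\varepsilon/7$, this gives $w_k(t)\ge L_s/(3\sqrt{\max\{N,s\}})$.

At $t=\omega(200K^2s)\le Cs$, Lemma 2(c) gives $w_k\le(1+o(1))L_s/\sqrt{50s}$. So $N_k(Cs)\ge5s$. Since $Y_k(s)\le L_s\sqrt s$, (4) now yields
$$\min_k\varphi_k(Cs)\ge5/C,\qquad Y_k(Cs)\le\big(\tfrac12+o(1)\big)L_{Cs}\sqrt{N_k(Cs)}.\tag{10}$$
Iterating and using (4) again, for all large $t$ and all $k$,
$$\varphi_k(t)\ge5/C^2,\qquad w_k(t)\ge\big(\tfrac12-o(1)\big)L_t/\sqrt{N_k(t)}.\tag{11}$$

### B. Two constraints

Recall $u=\min_kw_k/L$ and $z_k=2u\sqrt{N_k}$, so that $\varphi_k=z_k^2/\sum_jz_j^2$. By (2), $u\sum_kN_k\le\sum_k\sqrt{N_k}$. Multiplying by $4u>0$ gives
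$$\sum_k(z_k-1)^2\le K.\tag{12}$$

Also $(\frac12-o(1))/\sqrt t\le u\le\sqrt{K/t}$. Hence the running minimum of the indices, started at $\lfloor t/(9K)\rfloor$, falls before time $t$. Let $t'$ be the last slot in which it falls. By Remark 3, $L_tu(t)\ge w_k(t')-O(1/t)$ for every $k$. Since $N_k(t')\le N_k(t)$, (11) gives
$$\liminf_tz_k(t)\ge1.\tag{13}$$

### C. Convergence

Fix a small $\delta$ and consider the grid $s\mapsto s'=\lfloor(1+\delta)s\rfloor$. Write $z=z_1(s)$ and $\nu=N_1(s')/N_1(s)-1=O(\delta)$. In this step, implicit constants do not depend on $\delta$. For large $s$, Lemma 6 gives
$$\ln\frac{u(s')}{u(s)}\ge-\Big(1-\frac1z\Big)^+\varphi_1(s)\,\nu-O(\delta^2).$$
By (13), $\varphi_1\le z^2/(z^2+K-1)+o(1)$. Therefore
$$\ln\frac{z_1(s')}{z_1(s)}\ge\nu\,\psi(z)-O(\delta^2),\qquad \psi(z)=\frac12-\frac{z(z-1)^+}{z^2+K-1}.$$
For $z\ge1$,
$$\psi(z)=\frac{K-(z-1)^2}{2(z^2+K-1)}.$$
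So $\psi$ is positive on $[0,z^*)$ and vanishes at $z^*=1+\sqrt K$. By (12), $z\le z^*$. In particular, one grid step lowers $\ln z_1$ by at most $O(\delta^2)$.

Fix $\eta>0$, and let $\psi_\eta>0$ be the minimum of $\psi$ on $[0,z^*-\eta]$. Consider $i$ consecutive grid steps that each start with $z_1\le z^*-\eta$. By (11), their values of $\nu$ sum to at least $i\delta/2-O(1)$. So together they change $\ln z_1$ by at least
$$\psi_\eta\big(i\delta/2-O(1)\big)^+-O(i\delta^2).$$
For $\delta$ small relative to $\psi_\eta$, this is always at least $-O(\delta)$, and it tends to infinity with $i$. Every such stretch therefore ends, and $\liminf z_1\ge(z^*-\eta)e^{-O(\delta)}$ along the grid.

By (12), if $z_1$ is close to $z^*$, then every other $z_k$ is close to $1$. Shares move by $O(\delta)$ between grid points. Letting $\delta\to0$ and then $\eta\to0$,
$$\varphi_1\to\frac{(1+\sqrt K)^2}{(1+\sqrt K)^2+K-1}=\varphi_1^*,\qquad \varphi_k\to\frac1{2(K+\sqrt K)}\quad(k\ge2).\qquad∎$$

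### D. Age and regret

The age has a uniformly geometric tail. So $S_k(T)-r_k\sum_{t<T}h(t)\mathbb 1\{I(t)=k\}$ is a martingale with increments bounded in $L^2$, and it is almost surely $o(T)$. By Lemma 2(b), $S_k=N_k+o(T)$. For all refresh probabilities, almost surely,
$$\frac1T\sum_{t<T}h(t)=\sum_k\frac{\varphi_k(T)}{r_k}+o(1),\qquad \frac{\mathrm{Reg}(T)}T=\sum_k\varphi_k(T)\Big(\frac{r_1}{r_k}-1\Big)+o(1).\tag{14}$$
Both averages are bounded in $L^2$, so their almost sure limits also hold in expectation. This proves Theorem 1. ∎

## Appendix G. Proof of Theorem 2

By (14), it suffices to prove the statements about shares. For $\{k,j\}=\{1,2\}$, define
$$E_k=a+N_k(w_k-w_j)=\frac{Y_j}{\varphi_j}+L\Big(\sqrt{N_k}-\frac{N_k}{\sqrt{N_j}}\Big).$$
Then $\varphi_2E_1+\varphi_1E_2=a$. If $k$ is selected, then $E_k\ge a\ge E_j$, and $E_k$ equals $E$ for $\mathcal A=\{k\}$. The bound (5) holds for $E_k$ by the same computation.

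By (2), the weighted average of the two indices is
$$\bar w=\chi(\varphi_k)\frac L{2\sqrt{N_k}}-\frac at,\qquad \chi(\varphi)=2\sqrt\varphi\,\big(\sqrt\varphi+\sqrt{1-\varphi}\big).\tag{15}$$
We have $\chi(\sin^2\vartheta)=1+\sqrt2\sin(2\vartheta-\pi/4)$. So $\chi$ increases to $1$ on $[0,\varphi^*]$ and exceeds $1$ on $(\varphi^*,1]$.

### A. Proof of (a)

Fix $k$, $\delta>0$ and a large starting time. Stop when $\varphi_k>\varphi^*-\delta$. We show that this almost surely happens. Before the stop, (5) and (15) show that each slot given to $k$ raises $E_k$ by at least $\gamma L/\sqrt{N_k}$, for a constant $\gamma>0$.

Let $x_i$ and $l_i$ be the values of $\sqrt{N_k}$ and $L$ at the start of the $i$th run of $k$, and put $R_i=x_i^2/l_i^2\ge R_0$. A run starts with $a\le E_k$ and ends with $a\ge E_k$. It raises $E_k$ and preserves $Y_k-a$, so it raises the integer $Y_k$ by at least one. By Lemma 2(b), for large $i$,
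$$x_i^2\ge l_ix_i\ge i/2.\tag{16}$$

Fix a small $\eta>0$. Call run $i$ *critical* if it contains a selection with $E_k\ge b_i:=\ln(\eta\sqrt{R_i})/\lambda_k$. At the first such selection $N_k\le2x_i^2$, by the growth rate of $E_k$. After $q$ more slots of the run,
$$E_k\ge b_{i,q}:=b_i+\gamma'\min\{q/\sqrt{R_i},\ \sqrt q\}$$
for a constant $\gamma'>0$.

Suppose that selection is a hit. The later miss streaks of $k$ are independent geometric variables, and the $q$th starts after at least $q$ slots. So the run lasts until the stop with probability at least $r_k\prod_q(1-e^{-\lambda_kb_{i,q}})$. The terms $e^{-\lambda_kb_{i,q}}$ are at most $\frac12$ and sum to $O(1/\eta)$, so this probability is bounded below uniformly in $i$. An endless run would force the stop. Hence, if the stop never occurs, almost surely only finitely many runs are critical.

A run ends or becomes critical by the time it has $\lceil b_i\rceil$ consecutive misses. This takes expected time $O(\eta\sqrt{R_i})$, with a constant independent of $\eta$. By (16), conditionally on the start of run $i$,
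$$\mathbb E\big[(x_{i+1}-x_i)\mathbb 1\{\text{run }i\text{ is not critical}\}\big]\le O(\eta)/l_i\le O(\eta)\,x_i/i.$$
Take $\eta$ small and $i_0$ large. For $i\ge i_0$, consider $x_i/i^{1/4}$, set to zero after a critical run or the stop. This is a nonnegative supermartingale, so it is almost surely bounded. If the stop never occurred, this would contradict (16) for some $i_0$. ∎

### B. Estimates for (b) and (c)

While both shares are bounded below, the formula for $E_k$ shows that in each slot
$$\Delta E_k=\Delta Y_j/\varphi_j+O(L/\sqrt t).\tag{17}$$
Fix a small $\eta>0$. We use two classical facts about streaks (cf. [11]), which hold almost surely for all large $t$.

- **(F1)** For $k=1,2$, any $\lfloor t^{1/2-\eta}\rfloor$ consecutive slots in $[t/2,2t]$ contain at least $(\frac12-2\eta)\ln t/\lambda_k$ consecutive values $\xi>r_k$.
- **(F2)** Among its own first $2t$ selections, AN 1 never misses more than $(1+\eta)\ln t/\lambda_1$ times in a row.

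The first follows by splitting into disjoint blocks, and the second from a union bound along $t=2^i$. Both then use Borel–Cantelli.

By (17), $\max\{E_1,E_2\}$ falls by at most $O(L/\sqrt t)$ per slot, and it is always at least $a$. So by (F1), at large times when both shares are bounded below,
$$\max\{E_1,E_2\}\ge(\tfrac12-3\eta)\ln t/\lambda_1.\tag{18}$$
Note also that $1+1/(1-\varphi^*)=5-2\sqrt2$.

### C. Proof of (b)

The hypothesis says $(1-\varphi^*)(\lambda_1/\lambda_2-1)<1$. Choose $\beta>1/(2\lambda_2)$ and $\eta,\delta_0,\kappa>0$ such that
$$\mu:=(1-\varphi^*+2\delta_0)\big(\lambda_1\beta-\tfrac12+4\eta\big)\le\tfrac12-2\kappa.$$

We first show that (4) holds for AN 2 up to the first time in the window at which $\varphi_2<\varphi^*-\delta_0$. Repeat the proof of Lemma 5 with these $\beta$ and $\kappa$. Only (7) needs a new argument.

Whenever no trial is in progress and a run of AN 2 begins with $Y_2\ge y_0+\ln^2s$, start a trial. It asks that the next $\lceil\mu\ln s/\lambda_1\rceil$ selections of AN 1 be misses, and it is abandoned at the first hit of AN 1. Its success probability is $\Omega(s^{-1/2+2\kappa})$.

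During a trial, $Y_2=a-Y_1$ stays within $O(\ln s)$ of its initial value. So $Y_2\ge y_0$, and by (5) and (8) the slots of AN 2 do not lower $E_2$. By (17), each miss of AN 1 raises $E_2$ by at least $1/(1-\varphi^*+2\delta_0)$. By Remark 3, AN 2 is selected again after $O(1)$ such misses. Starting from (18), a successful trial therefore contains a selection of AN 2 with $E_2\ge\beta\ln s\ge H$.

Each run and each trial raises $Y_2$ by $O(\ln s)$. So $s^{1/2-\kappa-o(1)}$ trials occur before $Y_2$ reaches $y_0+m$, and the trials bound gives (7).

It remains to show that $\varphi_2$ eventually stays above $\varphi^*-\delta_0$. Fix $\delta$ small relative to $\delta_0$. Call a time $s$ *good* if
$$\min_k\varphi_k(s)\ge5/C,\qquad \varphi_2(s)\ge\varphi^*-\delta_0/2,\qquad Y_2(s)\le(\tfrac12+\delta)L_s\sqrt{N_2(s)}.$$
Shares move in steps of $O(1/t)$. So by (a), for every $\delta'>0$, AN 2 is selected infinitely often with $\varphi_2\in[\varphi^*-\delta',\ 1-\varphi^*+\delta']$. At these times $w_2\ge\bar w$, so by (15) there are arbitrarily large good times.

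After a large good time $s$, the stopped version of (4) gives $w_2\ge(1-4\delta)L/(2\sqrt{N_2})$. When AN 1 is selected, $w_2\le\bar w$. Then $\chi(\varphi_2)\ge1-4\delta$, and so $\varphi_2\ge\varphi^*-\delta_0/3$. Only these slots lower $\varphi_2$, so $\varphi_2\ge\varphi^*-\delta_0/2$ throughout $[s,Cs]$.

Thus (4) holds on the whole window for AN 2, and it holds for AN 1 by Lemma 5. By (10), the time $Cs$ is good. By induction, $\varphi_2$ never again falls below $\varphi^*-\delta_0$. Both ANs therefore have the half-bonus property, and Lemma 7 applies. ∎

### D. Proof of (c)

First, $\liminf\varphi_2\le\varphi^*$. Indeed, suppose $\varphi_2\ge\varphi^*$ eventually. By (15), $Y_2\le\frac12L\sqrt{N_2}+a$ at every late selection of AN 2, so AN 2 has the half-bonus property. Part (a) and Lemmas 5 and 7 then give $\varphi_2\to\varphi^*$.

Since $\lambda_1/\lambda_2>1+1/(1-\varphi^*)$, we can choose $\eta,\delta_0>0$ such that
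$$\frac{1+\eta-\varphi_2(\frac12-4\eta)}{\varphi_1\lambda_1}\le\frac{\frac12-4\eta}{\lambda_2}\qquad\text{whenever }\varphi_2\le\varphi^*+2\delta_0.\tag{19}$$
AN 1 is selected infinitely often with $\varphi_2\le\varphi^*+\delta_0$, so almost surely infinitely many of these selections are hits. Suppose, for a contradiction, that $\varphi_2\ge\varepsilon>0$ eventually.

Let $t$ be a large time just after a hit of AN 1, with $\varphi_2\le\varphi^*+2\delta_0$. Then $a=0$, so $E_2=-\varphi_2E_1/\varphi_1$. By (17) and (18), $E_1\ge(\frac12-4\eta)\ln t/\lambda_1$. Until the next hit of AN 1, and for at most $\sqrt t$ slots, (17), (19) and (F2) give
$$E_2\le(\tfrac12-3\eta)\ln t/\lambda_2.$$

AN 2 is selected only if $a\le E_2$. So by (F1), its runs in this period are shorter than $t^{1/2-\eta}$, and by (F2) there are $O(\ln t)$ of them. The next hit of AN 1 therefore comes within $\sqrt t$ slots, and the argument repeats. All runs of AN 2 remain this short as long as $\varphi_2\le\varphi^*+2\delta_0$.

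By (17), such a run changes $E_2$ by $o(1)$. It starts with $a\le E_2$ and ends with $a\ge E_2$, so it does not lower the integer $Y_2$. At its start, $E_2-a=O(1)$. So with probability bounded away from zero it consists only of misses, and it then raises $Y_2$.

Since $|Y_2|=O(L\sqrt s)$ on $[s,2s]$, that interval contains $O(L\sqrt s)$ such runs, except with probability $e^{-\Omega(\sqrt s)}$. Together they occupy $o(s)$ slots.

Start at a late hit of AN 1 with $\varphi_2(s)\le\varphi^*+\delta_0$. Then $\varphi_2$ stays below $\varphi_2(s)+o(1)$ on $[s,2s]$, and $\varphi_2(2s)=\varphi_2(s)/2+o(1)$. Iterating contradicts $\varphi_2\ge\varepsilon$. ∎
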